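# Preserving Nearest Neighbors on Grassmannians via Poincaré Embeddings: A One-Quarter Law

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grassmannian, Poincaré Ball, Nearest Neighbors, Neighborhood Preservation, Dimensionality Reduction.

**Abstract:** We study how many of a subspace's $k$ nearest neighbors can remain among its $k$ nearest neighbors in a $q$-dimensional picture. For every collection of $N$ subspaces, and indeed every finite metric space, the Poincaré ball of dimension $2k$ can retain at least a quarter of them on average. In a fixed dimension $q$ it can retain nearly $\lfloor q/2\rfloor$ of them when $k$ is large. We prove nearly matching limits for uniformly random subspaces, with $k$ fixed, $N\to\infty$, and ambient dimension large relative to $N$. For all $q\le \log N/(10\log\log N)$, the Poincaré ball retains at most $\min\{\lceil q/2\rceil,\ k/4+2\sqrt k\}+2+o(1)$ neighbors per subspace. On the same data, Euclidean space of any such dimension retains at most $2+o(1)$, and so does the Poincaré disk. Negative curvature therefore gives an unbounded advantage on data with no hierarchy, but not in two dimensions.

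## 1 INTRODUCTION

Collections of subspaces arise in clustering, tracking and matrix completion, and one would like low-dimensional pictures that show which subspaces are close. Li and Pimentel-Alarcón (2023) proposed GrassCaré, which draws points of the Grassmannian $\mathbb G(m,r)$ in the Poincaré disk, and they bounded its optimal loss. Their bound does not say how many of the displayed neighbors are true neighbors, or whether the curvature of the display helps.

The second question is especially natural for their data. Hyperbolic embeddings are usually justified by their ability to represent trees. A Grassmannian is compact and nonnegatively curved, and random subspaces have no hierarchy. Can a negatively curved display still beat a flat one?

We show that it can, and we determine by how much. We score a picture by the average number of true $k$-nearest neighbors that it displays as $k$-nearest neighbors. The table summarizes the results. Its last column concerns $N$ random subspaces, with $k$ fixed, $N\to\infty$, $m$ large relative to $N$, and $q\le\log N/(10\log\log N)$.

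| Display | Attainable on every dataset | Upper bound on random subspaces |
|---|---|---|
| Euclidean space $\mathbb R^q$ | | $2+o(1)$ |
| Poincaré disk | | $2+o(1)$ |
| Poincaré ball of dimension $q$ | tends to $\lfloor q/2\rfloor$ as $k\to\infty$ | $\lceil q/2\rceil+2+o(1)$ |
| Poincaré ball of dimension $q\ge 2k$ | $k/4$ | $k/4+2\sqrt k+2+o(1)$ |

Thus, for large $k$, each pair of hyperbolic dimensions initially adds one neighbor, and the gain stops at one quarter of all neighbors. Euclidean dimensions in the same range never raise the score above $2+o(1)$.

The ceiling of one quarter comes from a structure theorem. Take any bounded-degree set of neighbor relations shown in a hyperbolic picture. Apart from a few exceptions, it consists of relations inside small clusters and a single directed cut. In a Euclidean picture, or in the disk, only the clusters are available.

**Paper Organization.** Section 2 describes consequences for practice, and Section 3 reviews earlier work. Section 4 defines the score and gives the embedding. Section 5 contains the theorems and proofs. Section 6 gives examples, and Section 7 discusses what remains open.

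## 2 APPLICATIONS

**Choosing a Display.** On the random data considered here, no choice of loss function or optimizer lets the Poincaré disk retain substantially more than two neighbors per subspace. Doing so requires a ball of higher dimension.

**Subspace Retrieval.** A database of subspaces can be stored as one point of a $2k$-dimensional ball per item, so that a $k$-nearest-neighbor query from a stored item has average recall at least $1/4$. The dimension does not depend on $m$, $r$ or $N$.

**Detecting Hierarchies.** It is tempting to read better neighbor recall in hyperbolic space as evidence of a hierarchy. Our pictures beat all Euclidean pictures of comparable dimension on random data, although their radial coordinate records only coin flips. Better recall alone is therefore not such evidence.

## 3 PRIOR WORK

Poincaré embeddings were popularized for hierarchical data by Nickel and Kiela (2017). The guarantees of Sarkar (2011) and Sala et al. (2018) concern trees or data that is already hyperbolic. The dimension reduction of Benjamini and Makarychev (2009) also starts from hyperbolic data. Our guarantee makes no assumption on the data.

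On the negative side, Li and Mossel (2026) and Calder et al. (2026) establish limitations of the t-SNE objective. Lui et al. (2018) bound the precision and recall of continuous and Lipschitz maps. Closest to our question, Snoeck et al. (2025) show that preserving *all* neighborhoods of a typical regular graph requires doubling dimension $\Omega(\log N/\log\log N)$. This does not address partial preservation. It also does not apply to hyperbolic space, whose doubling dimension is infinite.

Several of our tools are classical. The construction uses the neighborliness of the trigonometric moment curve (Gale, 1963). Alon et al. (1985) used the same polynomial idea to represent sparse sign matrices, with separate vectors for rows and columns. Here each item has one point, and all points compete in one metric.

For fixed $q$, the Euclidean case of Theorem 2 follows from the separator theorem of Miller et al. (1997), and the disk case is a standard planarization argument. Nearest-neighbor graphs in higher-dimensional Poincaré balls need not have small separators, so that case requires a different statement. Its proof combines a four-point inequality with randomly shifted dyadic cubes (Arora, 1998) and cells like those of Arya et al. (1998). Lemma 1 is a sampling version of shallow cuttings (Clarkson, 1988; Matoušek, 1992).

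## 4 SETUP AND FORMULATION

Let $\mathbb U_1,\dots,\mathbb U_N\in\mathbb G(m,r)$ have orthonormal bases $U_i$, and let $1\le k<N$. The geodesic distance is
$$d_{\mathbb G}(\mathbb U_i,\mathbb U_j)^2=\sum_{\ell=1}^r\arccos^2\sigma_\ell(U_i^\top U_j),\tag{1}$$
where $\sigma_\ell$ denotes the singular values. The *neighbor graph* $\mathcal N$ has a directed edge $(i,j)$ whenever $\mathbb U_j$ is one of the $k$ nearest neighbors of $\mathbb U_i$. Ties are broken arbitrarily.

The Poincaré ball $\mathbb D^q$ is the open unit ball of $\mathbb R^q$ with distance given by
$$\cosh d(p,p')=1+\frac{2\|p-p'\|^2}{(1-\|p\|^2)(1-\|p'\|^2)}.\tag{2}$$
Its metric balls are Euclidean balls, and $\mathbb D^2$ is the Poincaré disk. Throughout, $q\ge2$.

A *picture* is a list of points $p_1,\dots,p_N$ in $\mathbb M=\mathbb R^q$ or $\mathbb M=\mathbb D^q$. It *displays* the edge $(i,j)$ if at most $k$ indices $l\neq i$ satisfy $d(p_i,p_l)\le d(p_i,p_j)$. Define
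$$R(\mathbb M)=\frac1N\max_{\text{pictures in }\mathbb M}\#\{\text{displayed edges of }\mathcal N\}.$$
Then $R(\mathbb M)/k$ is the best recall that any method can attain in $\mathbb M$. Rescaling the metric, and hence changing the curvature, does not affect it.

A sufficiently small perturbation of a picture destroys no displayed edge. In upper bounds we therefore assume general position. Each $i$ then has a set $A_i$ of exactly $k$ displayed neighbors.

We use two combinatorial quantities:

- $\mathrm{Cut}$ is $1/N$ times the largest number of edges $(i,j)\in\mathcal N$ with $i\notin H$ and $j\in H$, over all vertex sets $H$.
- $\mathrm{Clus}_S$ is $1/N$ times the largest number of edges of $\mathcal N$ inside parts, over all partitions into parts of size at most $S$.

Given a partition, an edge is *crossing* if its endpoints lie in different parts.

For the embedding, put $n=\lfloor q/2\rfloor$, $\theta_j=2\pi j/N$, and
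$$\xi(\theta)=n^{-1/2}(\cos\theta,\sin\theta,\dots,\cos n\theta,\sin n\theta).$$
This is a unit vector in $\mathbb R^{2n}\subseteq\mathbb R^q$.

> **Algorithm 1: Two-Sphere Embedding.**
>
> **Input:** the graph $\mathcal N$ and a set $H$ of vertices, called *hubs*.
>
> **Output:** a picture in $\mathbb D^q$.
>
> 1. For each $i\notin H$, let $T_i$ consist of as many out-neighbors of $i$ in $H$ as possible, up to $n$.
> 2. If $T_i\ne\emptyset$, write $-\prod_{j\in T_i}(1-\cos(\theta-\theta_j))=c_i+c_i'\langle u_i,\xi(\theta)\rangle$ with $c_i'>0$ and $\|u_i\|=1$. Otherwise take any unit vector $u_i$.
> 3. Perturb the $u_i$ slightly, so that they differ from each other and from all $\xi(\theta_j)$.
> 4. Put each hub $j$ at hyperbolic distance $a\ge1$ from the origin, in direction $\xi(\theta_j)$.
> 5. Put each $i\notin H$ at distance $b$ in direction $u_i$, with $b-a$ sufficiently large.

## 5 MAIN THEORETICAL RESULTS AND PROOFS

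**Theorem 1.** *For every dataset and every $\beta\in[0,1]$,*
$$R(\mathbb D^q)\ \ge\ (1-\beta)\,\mathbb E\min\{\mathrm{Bin}(k,\beta),\lfloor q/2\rfloor\}.$$
*In particular, with $t=\min\{\lfloor q/2\rfloor,k/2\}$,*
$$R(\mathbb D^q)\ge\Big(1-\frac tk\Big)\Big(t-\frac{\sqrt t}2\Big).$$
*If $q\ge2k$, then $R(\mathbb D^q)\ge\mathrm{Cut}\ge k/4$.*

In words, the ball can display any directed cut of the neighbor graph, at a cost of two dimensions per neighbor. Taking $\beta=k^{-1/2}$ shows that the guarantee tends to $\lfloor q/2\rfloor$ as $k\to\infty$ with $q$ fixed. Only $\mathcal N$ is used, so the theorem holds for every finite metric space.

*Proof.* The function in step 2 is a nonconstant trigonometric polynomial of degree at most $n$, so it has the stated form. It is maximal exactly at the angles $\theta_j$ with $j\in T_i$. Hence
$$\langle u_i,\xi(\theta_j)\rangle>\langle u_i,\xi(\theta_l)\rangle\qquad(j\in T_i,\ l\in H\setminus T_i),$$
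and this survives step 3. For a hub $j$, the hyperbolic law of cosines gives
$$\cosh d(p_i,p_j)=\cosh a\cosh b-\sinh a\sinh b\,\langle u_i,\xi(\theta_j)\rangle .$$
So the members of $T_i$ are strictly the nearest hubs to $p_i$. All hubs are within distance $a+b$ of $p_i$.

Two non-hubs satisfy $\sinh\big(d(p_i,p_{i'})/2\big)=\tfrac12\|u_i-u_{i'}\|\sinh b$. Their distance is therefore at least $2b-c$, where $c$ depends only on the directions. If $b>a+c$, every hub is nearer to $p_i$ than every other non-hub. Since $|T_i|\le k$, all edges from $i$ to $T_i$ are displayed.

If $q\ge 2k$, this displays the entire cut determined by $H$. In general, put each vertex in $H$ independently with probability $\beta$ and take expectations. This gives the first bound, and $\beta=1/2$ gives $\mathrm{Cut}\ge k/4$. Finally, for $\beta=t/k$ and $B\sim\mathrm{Bin}(k,\beta)$,
$$\mathbb E\min\{B,t\}=t-\tfrac12\mathbb E|B-t|\ge t-\tfrac12\sqrt t.\qquad\square$$

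The next result says that, beyond clusters, one cut is all that the ball can display.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\Delta\ge k$, $0<\varepsilon<1$ and $S=(C_0qk\Delta/\varepsilon)^{q+3}$. Let $E$ be a set of edges displayed by a picture, with all in-degrees in $E$ at most $\Delta$. One can delete at most $\varepsilon N$ edges of $E$, and partition the vertices into parts of size at most $S$, so that:*

*(a) for a picture in $\mathbb R^q$ or $\mathbb D^2$, no remaining edge is crossing;*

*(b) for a picture in $\mathbb D^q$, there is a set $H$ such that every remaining crossing edge goes from outside $H$ into $H$.*

*Consequently, if $\mathcal N$ has in-degrees at most $\Delta$, then*
$$R(\mathbb R^q),\,R(\mathbb D^2)\le \mathrm{Clus}_S+\varepsilon,\qquad R(\mathbb D^q)\le\mathrm{Clus}_S+\mathrm{Cut}+\varepsilon .$$

In words, a typical point of a hyperbolic picture may send crossing edges or receive them, but it cannot do both. The size $S$ does not depend on $N$.

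*Proof.* We begin with (b). We identify vertices with their points, and all lengths are Euclidean. Put $w_p=(1-\|p\|^2)^{1/2}$. By (2),
$$\frac{\|p-v\|}{w_v}<\frac{\|p-v'\|}{w_{v'}}\qquad(v\in A_p,\ v'\notin A_p\cup\{p\}).\tag{3}$$
We use only (3), so we may translate and rescale the points while keeping their weights.

**Step 1: Shifted cubes.** Rescale the points into $[0,1)^q$ and translate them by a uniform vector in $[0,1)^q$. Consider the dyadic subcubes of $[0,2)^q$, and put $\lambda=\varepsilon/(2kq)$. Call an edge *bad* if exactly one endpoint lies in some dyadic cube $Q$ and its length is less than $\lambda\operatorname{diam}Q$.

The grid of side $s\le 1$ separates the ends of an edge of length $\ell$ with probability at most $\sqrt q\,\ell/s$. A bad edge is separated by the finest dyadic grid with $\sqrt q\,s>\ell/\lambda$. So each edge is bad with probability at most $q\lambda$. Fix a translation with at most $kNq\lambda=\varepsilon N/2$ bad edges, and delete them.

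**Step 2: The partition.** We may assume $N>S$. Write $|Q|$ for the number of points in a region $Q$, and call a cube *heavy* if $|Q|>S$. Process cubes recursively, starting from $[0,2)^q$:

- If $Q$ is not heavy, make it a part.
- Otherwise choose a minimal heavy dyadic cube $Q'\subseteq Q$ with $|Q\setminus Q'|\le S$. Make $Q\setminus Q'$ a part, and process the $2^q$ children of $Q'$.

Starting from a heavy $Q$, at most $2|Q|/S-1$ heavy cubes are processed. This follows by induction. It is immediate if $Q'$ has no heavy child or at least two. If $Q'$ has exactly one heavy child $Q_1$, minimality gives $|Q_1|<|Q|-S$, which suffices. Hence there are at most $2^{q+2}N/S$ parts.

**Step 3: A four-point inequality.** Call $y$ a *relay* if it has both a crossing in-edge $z(y)\to y$ and a crossing out-edge $y\to x(y)$. Fix one edge of each kind for every relay. We bound the number of relays in one part.

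Say that a relay $y$ *conflicts with* another relay $y'$ if
$$y'\in A_y\quad\text{or}\quad x(y')\in A_{z(y)}\cup\{z(y)\}.$$
Each $y$ conflicts with at most $k+(k+1)\Delta\le3k\Delta$ relays. By Turán's theorem, some set $I$ containing at least a fraction $1/(7k\Delta)$ of the part's relays has no conflicts in either direction.

Take distinct $y_1,y_2\in I$, and put $v_1=z(y_1)$ and $v_2=x(y_2)$. Applying (3) at $v_1$ and at $y_2$ gives
$$\frac{\|v_1-y_1\|}{w_{y_1}}<\frac{\|v_1-v_2\|}{w_{v_2}},\qquad \frac{\|y_2-v_2\|}{w_{v_2}}<\frac{\|y_2-y_1\|}{w_{y_1}}.$$
The weights cancel in the product:
$$\|y_1-v_1\|\,\|y_2-v_2\|<\|v_1-v_2\|\,\|y_1-y_2\|.\tag{4}$$
By exchanging the indices, (4) also holds for $v_1=x(y_1)$ and $v_2=z(y_2)$. Since $\|v_1-v_2\|\le\|y_1-v_1\|+\|y_1-y_2\|+\|y_2-v_2\|$, it implies
$$\|y_1-y_2\|\ge\tfrac13\min\{\|y_1-v_1\|,\|y_2-v_2\|\}.\tag{5}$$

**Step 4: Counting relays.** Suppose first that the part is a whole cube $Q$. Its crossing edges have length at least $\lambda\operatorname{diam}Q$. By (5) and a volume comparison, $|I|\le(13/\lambda)^q$.

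Now let the part be $Q\setminus Q'$, and let $D$ and $D'$ be the diameters of $Q$ and $Q'$. Move the origin to the center of $Q'$. Points $y$ of the part satisfy $D'/(2\sqrt q)\le\|y\|\le D$. The other endpoint $v$ of a crossing edge at $y$ is of one of two kinds:

- It is *outer* if $v\notin Q$. Then $\|y-v\|\ge\lambda D$.
- It is *inner* if $v\in Q'$. Then $\|v\|\le D'/2$ and $\|y-v\|\ge\max\{\lambda D',\|y\|-D'/2\}$.

In both cases $\|y-v\|\ge\lambda\|y\|$. By (5), each shell $2^j\le\|y\|<2^{j+1}$ contains at most $(13/\lambda)^q$ points of $I$. It remains to bound the number of occupied shells.

Set aside the points with $\|y\|<100D'$ or $\|y\|>\lambda D/100$. They occupy $O(1/\lambda)$ shells. Partition the unit sphere into at most $9^q$ sets of diameter at most $1/2$. Classify the other points of $I$ by the set containing $y/\|y\|$, and by whether $z(y)$ is outer or inner.

We claim that each class occupies at most eight shells. Otherwise it contains points $y_1,y_2$ whose norms $R_1,R_2$ satisfy
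$$100D'\le R_1\le \frac{R_2}{100},\qquad R_2\le\frac{\lambda D}{100},\qquad\langle y_1,y_2\rangle\ge\tfrac78R_1R_2 .$$
It follows that, for every inner point $v$,
$$\|y_1-y_2\|\le R_2-\tfrac34R_1,\qquad\|y_2-v\|\ge R_2-\tfrac1{200}R_1.\tag{6}$$

If $z(y_1)$ and $z(y_2)$ are outer, take $(v_1,v_2)=(z(y_1),x(y_2))$. If they are inner, take $(v_1,v_2)=(x(y_1),z(y_2))$. Then (4) holds, and $v_1$ is outer or $v_2$ is inner. There are three cases.

- *Both are outer.* Then (5) gives $\|y_1-y_2\|\ge\lambda D/3$, contradicting (6).
- *Both are inner.* The left side of (4) is at least $0.98R_1R_2$. The right side is at most $D'R_2\le0.01R_1R_2$, a contradiction.
- *$v_1$ is outer and $v_2$ is inner.* Then
$$\frac{\|y_2-v_2\|}{\|y_1-y_2\|}\ge1+\frac{R_1}{2R_2},\qquad \frac{\|v_1-v_2\|}{\|y_1-v_1\|}\le1+\frac{2R_1}{\lambda D}\le1+\frac{R_1}{50R_2},$$
which again contradicts (4).

This proves the claim. Each part therefore has at most $M=7k\Delta(C/\lambda)^{q+1}$ relays, for an absolute constant $C$.

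Delete all out-edges of relays. There are at most $kM\,2^{q+2}N/S\le\varepsilon N/2$ of them if $C_0$ is large enough. Let $H$ be the set of heads of the remaining crossing edges. No tail of such an edge lies in $H$, which proves (b).

**Euclidean space.** Keep Steps 1 and 2. Now call every tail $y$ of a crossing edge $y\to x(y)$ a relay, and declare a conflict only when $y'\in A_y$. Distinct points of $I$ satisfy
$$\|y_2-x(y_2)\|<\|y_1-y_2\|.\tag{7}$$
This gives the same bounds for whole cubes and for single shells. Classify points by direction alone. For the pair $y_1,y_2$ in Step 4, (7) contradicts (6), whether $x(y_2)$ is outer or inner. So each part has at most $M$ relays, and deleting their out-edges removes every crossing edge.

**The disk.** Draw $E$ with straight segments. The hyperbolic disk about $p_i$ that contains exactly $A_i\cup\{i\}$ has the form $\{g_i\le0\}$, where $g_i(p)=\|p-o_i\|^2-\rho_i^2$.

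Suppose edges $(i,j)$ and $(i',j')$ with four distinct endpoints intersect. Then $A_i$ meets $\{i',j'\}$, or $A_{i'}$ meets $\{i,j\}$. Otherwise the affine function $g_i-g_{i'}$ would be negative on the first segment and positive on the second. Hence there are at most $kN\cdot k(k+\Delta)\le2k^2\Delta N$ intersections.

Making each intersection a vertex gives a planar graph with $V\le3k^2\Delta N$ vertices. By Lipton and Tarjan (1980), removing $O(V/\sqrt S)$ vertices from such a graph leaves components of size at most $S$. Each removed vertex lies on at most $4\Delta$ edges of $E$, and we delete those edges. Their number is $O(k^2\Delta^2N/\sqrt S)$, which is at most $\varepsilon N$ for large $C_0$. $\square$

We now show that Theorem 1 is nearly optimal.

**Theorem 3.** *Fix $k$, $r$ and $\eta>0$. There is a function $m_0(N)$ such that the following holds for $N$ independent uniform subspaces in $\mathbb G(m,r)$ with $m\ge m_0(N)$. With probability tending to $1$ as $N\to\infty$, simultaneously for all $2\le q\le\log N/(10\log\log N)$,*
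$$R(\mathbb R^q),\,R(\mathbb D^2)\le2+\eta,\qquad R(\mathbb D^q)\le\min\Big\{\Big\lceil\frac q2\Big\rceil,\ \frac k4+2\sqrt k\Big\}+2+\eta .$$

In words, neither the rate of one neighbor per two dimensions nor the fraction $1/4$ can be improved. The bound $\lceil q/2\rceil$ needs a covering lemma. Put $h=\lceil q/2\rceil$, and call a list of $q+2$ vectors in $\mathbb R^{q+2}$ a *frame*.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be finite nonempty multisets in $\mathbb R^{q+2}$. Suppose at most a fraction $\delta$ of the pairs in $\mathcal A\times\mathcal B$ have negative inner product. For every integer $s\ge2$ there are $O_q(s^h)$ frames such that:*

*(i) each frame vector has negative inner product with at most a fraction $O_q(\log s/s)$ of $\mathcal B$;*

*(ii) all but a fraction $3s\delta$ of the elements of $\mathcal A$ are nonnegative combinations of the vectors of some frame.*

*Proof.* Sample $s$ elements of $\mathcal B$ independently. Let $K$ be the cone of vectors that have nonnegative inner product with the whole sample.

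By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $1/2$ the sample meets every open halfspace containing more than a fraction $C_q\log s/s$ of $\mathcal B$. In that case every vector of $K$ satisfies (i). The expected fraction of $\mathcal A$ outside $K$ is at most $s\delta$, so it exceeds $3s\delta$ with probability at most $1/3$. Fix a sample for which both conclusions hold.

Intersect $K$ with each facet of the unit $\ell_1$ ball. This gives $2^{q+2}$ polytopes, each of dimension at most $q+1$ and with at most $s+q+2$ facets. By the upper bound theorem and the bottom-vertex triangulation (McMullen, 1970; Clarkson, 1988), each is a union of $O_q(s^{\lfloor(q+1)/2\rfloor})=O_q(s^h)$ simplices. Take their vertex lists as frames, repeating vertices if necessary. $\square$

*Proof of Theorem 3.* "With high probability" means with probability tending to $1$ as $N\to\infty$.

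**Step 1: Independent distances.** Write $U_i=G_i(G_i^\top G_i)^{-1/2}$, with independent standard Gaussian $m\times r$ matrices $G_i$. Fix $N$ and let $m\to\infty$. By the central limit theorem, the matrices $\sqrt m\,U_i^\top U_j$, for $i<j$, converge jointly to independent standard Gaussian matrices $Z_{ij}$.

By (1), the variables $\sqrt m\,\big(r\pi^2/4-d_{\mathbb G}(\mathbb U_i,\mathbb U_j)^2\big)$ converge jointly to $\pi\sum_\ell\sigma_\ell(Z_{ij})$. These limits are i.i.d. and have no atoms. So the ranking of the pairwise distances converges to a uniformly random ranking.

Choose $m_0(N)$ so that the total variation error is at most $1/N$ for $m\ge m_0(N)$. Since $\mathcal N$ depends only on the ranking, we may replace the distances by independent uniform variables $\omega_{ij}\in[0,1]$.

**Step 2: Clusters.** Let $L=10\log N$, and let $\Gamma$ be the undirected graph of pairs with $\omega_{ij}\le L/N$. By Chernoff's bound, with high probability all its degrees lie in $[k,2L]$. Then every edge of $\mathcal N$ lies in $\Gamma$.

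Apply Theorem 2 with $\Delta=2L$ and $\varepsilon=\eta/4$, assuming as we may that $\eta<1$. In the stated range of $q$ we have $S\le N^{1/5+o(1)}\le\sqrt N$.

Put $\gamma=\eta/8$. The probability that some set of $s\le\sqrt N$ vertices spans more than $(1+\gamma)s$ edges of $\Gamma$ is at most
$$\sum_{s\le\sqrt N}\Big(\frac{eN}s\Big)^s\Big(\frac{esL}N\Big)^{(1+\gamma)s}\le\sum_{s\ge1}\big(e^{2+\gamma}L^{1+\gamma}N^{-\gamma/2}\big)^s=o(1).$$
Each undirected edge carries at most two directed edges, so $\mathrm{Clus}_S\le2+\eta/4$. This proves the bounds for $\mathbb R^q$ and $\mathbb D^2$. For $\mathbb D^q$, it remains to bound the crossing edges in Theorem 2(b).

**Step 3: Cuts.** Let $\Gamma_0$ be the graph of pairs with $\omega_{ij}\le k/N$. A fixed cut of $\Gamma_0$ has mean size at most $kN/4$. By Bernstein's inequality, it exceeds $(k/4+\sqrt k)N$ with probability at most $e^{-6N/7}$. Since $6/7>\log2$, with high probability no cut does.

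The number of edges of $\mathcal N$ outside $\Gamma_0$ is $\sum_i(k-\deg_{\Gamma_0}i)_+$. Its mean is at most $(\sqrt k/2+o(1))N$. Its variance is at most $2kN$, by the Efron–Stein inequality. So with high probability it is at most $\sqrt kN$.

An undirected edge contributes at most once to a directed cut. Hence $\mathrm{Cut}\le k/4+2\sqrt k$.

**Step 4: Dependence on $q$.** We may assume $q\le2k$, since otherwise $h>k$ and the bound is trivial. We show that almost all crossing edges of any picture lie in one member of a small family of sparse sets.

Fix a picture and its set $H$ from Theorem 2(b). Choose open Euclidean balls $\{\|p-o_i\|<\rho_i\}$ containing exactly $A_i\cup\{i\}$, and put
$$a_i=(1,\,-2o_i,\,\|o_i\|^2-\rho_i^2),\qquad b_j=(\|p_j\|^2,\,p_j,\,1).$$
Then $\langle a_i,b_j\rangle<0$ exactly when $j\in A_i\cup\{i\}$. Set
$$s=\big\lfloor(N/\log^2N)^{1/h}\big\rfloor,\qquad s'=\big\lfloor s/\log^3N\big\rfloor .$$

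First apply Lemma 1 to $\mathcal A=\{a_i\}$ and $\mathcal B=\{b_j\}$, with parameter $s$ and $\delta=(k+1)/N$. All but $O(N/\log^2N)$ indices $i$ receive a frame $F_i$ whose cone contains $a_i$.

Next apply Lemma 1 with parameter $s'$ and $\mathcal A=\{b_j\}$. This time $\mathcal B$ consists of the vectors of the frames $F_i$, listed once for each $i$. By (i) we can take $\delta=O(\log s/s)$. All but $O(N/\log^2N)$ indices $j$ receive a frame $F_j'$ whose cone contains $b_j$.

Let $\mathcal C$ be the set of pairs $(i,j)$ with $i\notin H$ and $j\in H$ such that $F_i$ and $F'_j$ exist and $\langle u,v\rangle<0$ for some $u\in F_i$, $v\in F'_j$. This set has three properties.

- *It contains all but $o(N)$ of the remaining crossing edges.* If both frames exist, then $\langle a_i,b_j\rangle<0$ forces some $\langle u,v\rangle<0$. The indices without frames meet $O(N/\log N)$ edges of $\mathcal N$.
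- *It is sparse.* By (i) for the second application, $|\mathcal C|=O(N^2\log N/s')=N^{2-1/h+o(1)}$.
- *It is one of at most $N^{(1+o(1))N}$ sets,* as the picture and $H$ range over all possibilities.

To see the last property, note that $\mathcal C$ is determined by three items: the set $H$, one frame label per vertex, and the table recording which pairs of frame vectors have negative inner product. The label identifies $F_i$ if $i\notin H$ and $F'_i$ if $i\in H$, or records that this frame does not exist. The first two items have at most $2^NN^N$ values.

There are $O(N/\log^2N)$ frame vectors. After rescaling them, the table is a strict sign pattern of the quadratics $\langle u,v\rangle+1$. By Warren (1968), $P$ quadratics in $V\le P$ variables have at most $(8eP/V)^V$ strict sign patterns. So there are $e^{o(N)}$ tables.

The family of possible sets $\mathcal C$ does not depend on the data. The pairs in a fixed $\mathcal C$ are distinct as unordered pairs. Hence the probability that $\Gamma$ contains at least $(h+\eta/4)N$ of them is at most
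$$\Big(\frac{e|\mathcal C|L}{N^2}\Big)^{(h+\eta/4)N}=N^{-(1+\eta/(4h)-o(1))N}.$$
Take a union bound over $\mathcal C$ and over $q\le 2k$. With high probability, every picture has at most $(h+\eta/4+o(1))N$ remaining crossing edges. Adding the edges inside parts and the deleted edges finishes the proof. $\square$

The same limits hold in the worst case on a fixed Grassmannian.

**Corollary 1.** *Fix $k$, $q$ and $\eta>0$. There is $n_0$ such that, whenever $r(m-r)\ge n_0$ and $N\ge n_0$, some $N$ subspaces in $\mathbb G(m,r)$ satisfy the bounds of Theorem 3 for this $q$.*

*Proof.* For some $n>k$, Theorem 3 supplies a ranking of the distances among $n$ points that satisfies the bounds with $\eta/2$. Every ranking is realized by a perturbed regular simplex in $\mathbb R^{n-1}$. Through the exponential map, it is realized by arbitrarily small configurations in any Grassmannian of dimension at least $n$.

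Take $\lfloor N/n\rfloor$ well-separated copies, and put the remaining points away from them. Deleting points from a picture destroys no displayed edge among those that remain. So the bounds apply to each copy separately. The remaining points add at most $kn/N\le\eta/2$ to the score. $\square$

Finally, the advantage of the ball persists for dense random samples from a fixed Grassmannian.

**Theorem 4.** *Fix $k$, $q$ and $\eta>0$. There is $d_0$ such that, for every $\mathbb G(m,r)$ with $r(m-r)\ge d_0$, independent uniform subspaces satisfy*
$$\limsup_{N\to\infty}\ \mathbb E\max\{R(\mathbb R^q),R(\mathbb D^2)\}\le2+\eta .$$

In words, once the intrinsic dimension is large, more samples do not help a flat display of fixed dimension. The ball $\mathbb D^{2k}$ still retains $k/4$ neighbors.

*Proof.* Assume $\eta<1$. For a constant $L\ge 2k$, choose $\rho$ so that balls of radius $\rho$ have measure $L/N$. Let $\Gamma$ join the samples at distance at most $\rho$. Its degrees have distribution $\mathrm{Bin}(N-1,L/N)$.

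Discard the edges of $\mathcal N$ whose tail has degree below $k$ in $\Gamma$. The rest lie in $\Gamma$. Of these, discard those whose head has degree above $2L$. If $L=L(k,\eta)$ is large, the expected number discarded is at most $\eta N/4$ for large $N$.

Apply Theorem 2(a) to the remaining displayed edges, with $\Delta=2L$ and $\varepsilon=\eta/4$. The resulting $S$ is independent of $N$, $m$ and $r$.

Let $Z$ count the cycles of length at most $S$ in $\Gamma$. Removing one edge from each leaves a forest in every part. So the parts contain at most $2(N+Z)$ directed edges.

As $N\to\infty$ we have $\rho\to0$, and the rescaled geometry becomes Euclidean. Hence
$$\limsup_{N\to\infty}\frac{\mathbb EZ}N\le\sum_{3\le \ell\le S}L^{\ell-1}\,\mathbb P\big(\|Y_1+\dots+Y_{\ell-1}\|\le1\big),$$
where the $Y_i$ are independent and uniform in the unit ball of $\mathbb R^{r(m-r)}$. As this dimension grows, $\|Y_1+\dots+Y_{\ell-1}\|^2\to\ell-1\ge2$ in probability. The sum is therefore at most $\eta/4$ when $d_0$ is large. $\square$

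## 6 EXAMPLES

The following are consequences of the proofs. No experiments were run.

**Thirty Neighbors.** For $k=30$, Theorem 1 guarantees at least $3.2$, $5.6$, $6.5$ and $7.5$ retained neighbors in dimensions $10$, $20$, $30$ and $60$, on every dataset. In the limits of Theorems 3 and 4, Euclidean spaces of these dimensions retain at most $2$.

**Global Distances.** Li and Pimentel-Alarcón (2023) also measure accuracy by the difference between normalized distance matrices. In Algorithm 1, let $a\to\infty$ with $b-a$ fixed. All distances in the picture are then $2a+O(1)$. For fixed $N$ and $m\to\infty$, all distances between random subspaces tend to $\pi\sqrt r/2$. So on such data, one picture in $\mathbb D^{2k}$ has both vanishing representation error and recall at least $1/4$.

**The Range of Dimensions.** The mutual neighbor pairs form a graph of maximum degree at most $k$. By Frankl and Maehara (1988), it is a unit-ball intersection graph in dimension $O(k^2\log N)$, so all mutual edges can be displayed there. At most $\sum_i(\deg_{\Gamma_0}i-k)_+$ edges of $\Gamma_0$ fail to be mutual. For the data of Theorem 3, this picture therefore retains $k-O(\sqrt k)$ neighbors with high probability. For large fixed $k$, the range of $q$ in that theorem is thus optimal up to a factor $O_k(\log\log N)$.

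## 7 CONCLUSIONS AND LIMITATIONS

Negative curvature improves neighbor preservation even without hierarchy. A Poincaré ball whose dimension depends only on $k$ retains a quarter of the neighbors of every dataset. For large $k$, no dimension depending only on $k$ guarantees a larger fraction. Euclidean spaces of fixed dimension and the Poincaré disk cannot guarantee more than two neighbors.

Several questions remain.

- When $q<k$ is proportional to $k$, our leading terms are $\frac q2(1-\frac q{2k})$ from below and $\min\{q/2,k/4\}$ from above. They differ by a factor of at most $4/3$, and we have not closed this gap.
- For dense random samples from a fixed Grassmannian, we prove the separation from flat displays but not the ceiling of one quarter.
- Our results concern the best possible picture. The upper bounds apply to every method, including GrassCaré, but we do not claim that minimizing a KL-divergence attains the lower bounds.
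- Algorithm 1 relies on small distance margins and on points close to the boundary. We have not determined what is possible at fixed numerical precision.
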